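# Blind Random Search with Periodic Interference: Odd Resonances and Exact Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Blind random search with running averages and a vanishing threshold is known to converge under i.i.d. measurement noise. We ask whether it still converges when the measurements also contain zero-mean sinusoids. The answer is arithmetic. If some frequency, in cycles per measurement, is rational with odd denominator, the search almost surely stops moving at a suboptimal point, however small the amplitude. Otherwise it converges almost surely. For a single sinusoid, we determine the almost sure convergence exponent from the approximation of its frequency by fractions with odd denominators. The matching lower bound in low dimensions assumes Gaussian noise and a density condition. We also give a necessary and sufficient condition for the high-dimensional Weibull limit. Finally, a deterministic rescheduling of the measurements restores the guarantees of the i.i.d. case at every frequency.

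## I. Introduction

Physical measurements often contain a periodic component. Power readings from a photovoltaic system carry ripple from the inverter, and daily performance figures carry a weekly cycle. Such interference appears harmless for a method that averages. The mean of $k$ consecutive values of a sinusoid is $O(1/k)$, far below the error caused by independent noise.

This paper concerns the blind random search algorithm of Zhou and Jiang [1] and Zhou and Spall [2]. It measures the $k$th candidate $k$ times and compares the result with a running average at the current estimate, which receives one more measurement after each rejection. Under i.i.d. sub-Gaussian noise, the algorithm converges almost surely [1]. Its suboptimality gap has a Weibull limit in high dimensions and is $O(\sqrt{\log k/k})$ in low dimensions [2].

Earlier convergence results for noisy random search also rest on independent measurements [3]–[5]. Limit laws were obtained by Dorea [6] without noise and by Chia and Glynn [7] for a nonadaptive method. More general disturbances have been studied for stochastic approximation, where necessary and sufficient noise conditions are known [8] and random perturbations can remove almost arbitrary disturbances [9], [10]. We know of no corresponding characterization for random search with running averages.

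Our starting point is that the measurements added to the running average are not consecutive. They occur at shifted triangular numbers. It is classical that averaging along a polynomial sequence removes irrational frequencies but can retain rational ones [11], [12]. Here the retained part is a quadratic Gauss sum. This does not by itself decide convergence, because each acceptance shifts the measurement clock and can reverse the sign of the bias. The main step of our analysis is a trapping estimate for this feedback, valid for every sampling distribution that reaches the near-optimal region.

Section II describes the algorithm and its measurement times. Section III gives the assumptions, the convergence criterion, the rates, and the rescheduled algorithm. Section IV treats a photovoltaic example, and Section V concludes.

## II. The Algorithm

The goal is to minimize $L(\theta)$ over $\Theta\subseteq\mathbb R^p$. We use the algorithm of [1], [2] with one initial measurement.

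1. **Initialization:** Measure the loss once at a fixed point $\hat\theta_1$, and call the result $\bar y(\hat\theta_1)$.
2. **Step $k\ge2$:** Draw a candidate $\theta_{\rm new}(k)$ and average $k$ measurements there. Accept it if
$$\bar y(\theta_{\rm new}(k))<\bar y(\hat\theta_{k-1})-\tau_{k-1},\qquad \tau_k=c\sigma\sqrt{\frac{\log(k+1)}{k}},\quad c>2\sqrt2 .$$
   - *If accepted:* the candidate and its average become $\hat\theta_k$ and $\bar y(\hat\theta_k)$.
   - *If rejected:* set $\hat\theta_k=\hat\theta_{k-1}$, take one more measurement there, and include it in the running average.

Measurements are taken one at a time, at times $t=1,2,\ldots$. Step $k$ uses $k$ of them on acceptance and $k+1$ on rejection. It therefore ends at time $T_k+s_k$, where
$$T_k=\tfrac12(k+1)(k+2),\qquad s_k=-2-\#\{\text{acceptances up to step }k\}.$$
On rejection, this is the time of the additional measurement.

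## III. Almost Sure Convergence and Rates

Let $\theta^*$ be a global minimizer. Define
$$g_k=L(\hat\theta_k)-L(\theta^*),\qquad G_k=L(\theta_{\rm new}(k))-L(\theta^*),\qquad F(x)=\mathbb P(G_2<x),$$
and put $G_1=g_1$. Assumptions A1–A4 follow [2], with a common sampling distribution and an added term $h$.

**A1** *(Separation).* For every $r>0$, $\inf_{\|\theta-\theta^*\|\ge r}L(\theta)>L(\theta^*)$.

**A2** *(Noise).* A measurement at $\theta$ at time $t$ equals $L(\theta)+\epsilon_t+h(t)$. The $\epsilon_t$ are i.i.d., centered, and sub-Gaussian with variance proxy $\sigma^2>0$. The sequence $h$ is deterministic.

**A3** *(Reachability).* The candidates are i.i.d. and independent of the noise, and $F(x)>0$ for all $x>0$.

**A4** *(Sampling near the minimizer).* For some $a,\gamma>0$, $F(x)\sim ax^{\alpha}$ as $x\downarrow0$, where $\alpha=p/\gamma$.

**A5** *(Interference).* The sequence $h$ is a finite sum
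$$h(t)=\sum_l A_l\cos\bigl(2\pi(\omega_lt+\phi_l)\bigr),$$
with $A_l>0$ and distinct $\omega_l\in(0,1/2]$.

Every periodic sequence with mean zero satisfies A5. Call $\omega_l$ **resonant** if it is rational and its reduced denominator $q_l$ is odd.

***Theorem 1 (Almost sure convergence):*** Suppose A1–A3 and A5 hold.

*(i)* If no frequency is resonant, then almost surely
$$L(\hat\theta_k)\to L(\theta^*),\qquad \bar y(\hat\theta_k)\to L(\theta^*),\qquad \hat\theta_k\to\theta^* .$$

*(ii)* If some frequency is resonant, then almost surely only finitely many candidates are accepted, and the final gap satisfies
$$g_\infty\le\sum_{l\ \rm resonant}A_l/\sqrt{q_l}.$$
If also $\hat\theta_1\ne\theta^*$ and $\mathbb P(\theta_{\rm new}(2)=\theta^*)=0$, then $g_\infty>0$ almost surely.

Under the last two conditions, the algorithm therefore tolerates every zero-mean interference of period $P$ exactly when $P$ is a power of two.

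*Proof.* Constants in $O(\cdot)$ terms are deterministic throughout.

**Part I: Comparison errors**

Let $S_k$ and $H_k$ be the sums of the noise and of the interference in the $k$ measurements of candidate $k$. For $k=1$, use the initial measurement. Since $h$ has bounded partial sums, $H_k=O(1)$.

Let $\xi_k$ be the noise reserved for the additional measurement at step $k$, unused on acceptance. We may take all $G_k,S_k,\xi_k$ independent. Let $\mathcal F_k$ be the history through step $k$, and let $J_k$ be the step at which $\hat\theta_k$ was accepted, with $J_k=1$ for the initial point. Set
$$X_k=\bar y(\theta_{\rm new}(k))-L(\theta^*),\qquad Z_k=\bar y(\hat\theta_k)-L(\theta^*),$$
$$\Sigma_s(j,k)=\sum_{i=j+1}^kh(T_i+s),\qquad \Delta_k=\sup_{s\in\mathbb Z}\max_{1\le j\le k}|\Sigma_s(j,k)|.$$
If there is no acceptance in $(j,k]$, then
$$kZ_k=jZ_j+(k-j)g_j+\sum_{i=j+1}^k\xi_i+\Sigma_{s_j}(j,k).\tag{1}$$

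For $\delta,u>0$, a sum $S$ of $\ell$ independent noise terms satisfies
$$\mathbb P(\pm S>\delta\ell+u)\le e^{-(\delta\ell+u)^2/(2\ell\sigma^2)}\le e^{-2\delta u/\sigma^2}.\tag{2}$$
We use two bounds:
$$\Bigl|S_j+\sum_{i=j+1}^k\xi_i\Bigr|\le3\sigma\sqrt{k\log k}\quad\text{for all }j\le k,\tag{3}$$
$$\sum_{i=j+1}^k\xi_i\le\delta(k-j)+\sqrt k\quad\text{for all }j\le k.\tag{4}$$
They fail with probabilities at most $2k^{-7/2}$ and $ke^{-2\delta\sqrt k/\sigma^2}$. For fixed $\delta$, both therefore hold eventually almost surely. Under (3),
$$X_k=G_k+O(\tau_k),\qquad Z_k=g_k+\Sigma_{s_k}(J_k,k)/k+O(\tau_k).\tag{5}$$
Considering acceptance and rejection separately, we obtain, when (3) holds at $k-1$ and $k$,
$$g_k\le\min\{g_{k-1},G_k\}+d_k,\qquad d_k:=\frac{\Delta_{k-1}}{k-1}+C\tau_k,\tag{6}$$
for a constant $C$.

Call a sequence of events $E_n$ *persistent* if there is $\vartheta>0$ such that $\liminf_n\mathbb P(E_n\mid U)\ge\vartheta$ for every $U\in\bigcup_N\mathcal F_N$ of positive probability. In that case $\mathbb P(E_n\text{ i.o.}\mid\mathcal F_N)\ge\vartheta$ for every $N$. By Lévy's zero–one law, the $E_n$ occur infinitely often almost surely. Intersecting with events whose probabilities tend to one preserves persistence.

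**Part II: Sums along triangular numbers**

Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$, and let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. Let $\omega=r/q+\beta$ with $\gcd(r,q)=1$ and $|\beta|(k+2)\le1/(4q)$. We claim that, for $j\le k$,
$$\sum_{i=j+1}^k\mathrm e(\omega T_i)=\Gamma(r/q)\sum_{i=j+1}^k\mathrm e(\beta T_i)+O(\sqrt q\log2q),\tag{7}$$
where $|\Gamma(r/q)|=q^{-1/2}$ for odd $q$ and $\Gamma(r/q)=0$ for even $q$. Formulas of this type are classical [13], [14]. We give a short derivation using the flat spectrum of quadratic phases [15].

Put $f(i)=\mathrm e(rT_i/q)$. The identity $T_{i+v}-T_i=vi+v(v+3)/2$ gives $f(i+q)=(-1)^{q+1}f(i)$. Hence $f(i)=\sum_\lambda c_\lambda\mathrm e(\lambda i)$, where $\lambda$ runs modulo one over $\mathbb Z/q$ for odd $q$ and over $(\mathbb Z+\frac12)/q$ for even $q$. The same identity gives
$$\sum_\lambda|c_\lambda|^2\mathrm e(\lambda v)=\frac1q\sum_{i=1}^qf(i+v)\overline{f(i)}=\mathbf 1_{\{v=0\}},\qquad0\le v<q.$$
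Thus $|c_\lambda|=q^{-1/2}$ for every $\lambda$. The frequency $\lambda=0$ occurs only for odd $q$, and its coefficient is $\Gamma(r/q)$.

The Kusmin–Landau inequality [16, Thm. 2.1] bounds $\sum\mathrm e(\varphi(i))$ over an interval by $O(1/z)$ when $\varphi'$ is monotone and $\langle\varphi'\rangle\ge z$ there. For $\lambda\ne0$, it applies to $\varphi(i)=\lambda i+\beta T_i$ with $z=\langle\lambda\rangle/2$. Summing over $\lambda$ proves (7).

For irrational $\omega$, Weyl's theorem [11] shows that the left side of (7) is $o(k-j)$ as $k-j\to\infty$. This is uniform in $j$, because differencing leaves geometric sums whose ratios do not depend on $j$. Define
$$b(s)=\sum_{l\ \rm resonant}A_l\operatorname{Re}\bigl[\Gamma(\omega_l)\,\mathrm e(\omega_ls+\phi_l)\bigr].$$
Using (7) with $\beta=0$ for the rational frequencies, we find that for every $\eta>0$ there is $C_\eta$ with
$$|\Sigma_s(j,k)-(k-j)b(s)|\le\eta(k-j)+C_\eta\quad\text{for all }s\text{ and }j\le k.\tag{8}$$

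**Part III: Convergence without resonance**

Here $b=0$, so (5) and (8) give $Z_k-g_k\to0$ almost surely. Fix $\eta>0$ and let $k$ be large. If $k/3\le j\le j'\le k$ and $(j,j']$ contains no acceptance, then (1), (4), and (8) give
$$j'(Z_{j'}-Z_j)\le3\eta(j'-j)+2\sqrt k .$$
Such a stretch raises $Z$ by at most $9\eta(j'-j)/k+6/\sqrt k$. Each acceptance lowers $Z$ by at least $\tau_k>6/\sqrt k$. Therefore
$$Z_k\le Z_j+9\eta+6/\sqrt k\quad\text{for all }j\in[k/3,k].$$

By A3 and the Borel–Cantelli lemma, for all large $k$ some $i\in[k/2,k]$ has $G_i<\eta$. Acceptance at step $i$ gives $Z_i\le2\eta$, and rejection gives $Z_{i-1}\le2\eta$. Hence $\limsup Z_k\le11\eta$. Since $\eta$ is arbitrary and $g_k\ge0$, both $g_k$ and $Z_k$ tend to zero. A1 completes the proof of (i).

**Part IV: A trapping estimate**

Fix integers $m,\kappa\ge1$ and a number $\eta>0$. Along a sequence $n\to\infty$, let $\delta\in[n^{-1/2+\eta},1]$, $K\in[2n,\infty]$, and $\mathcal B\subset\mathbb Z$ be deterministic. Suppose that $nF(\delta/8)\to\infty$, that $\mathcal B$ meets every set of $m$ consecutive integers, and that for $j\le k\le K$,
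$$\begin{aligned}|\Sigma_s(j,k)|&\le\kappa\delta(k-j)+\sqrt n&&\text{for all }s,\\ \Sigma_s(j,k)&\le-4\delta(k-j)+\sqrt n&&\text{for }s\in\mathcal B.\end{aligned}\tag{9}$$

**Claim.** *The events "at most $m$ acceptances occur in $(2n,K]$" are persistent.*

We first bound the total acceptance probability shortly before the clock shift enters $\mathcal B$. Part V converts this into a bound for all later steps. Put
$$\Lambda=(m+2)(\kappa+1)+2,\quad M=\Lambda\delta,\quad Y_k=kG_k+S_k,\quad W_k=kZ_k,\quad u_k=k\tau_{k-1}.$$
The sequence $u_k$ increases, $u_k/\sqrt k\to\infty$, and $u_k=o(\delta k)$ uniformly for $k\ge n/2$. Candidate $k$ is accepted exactly when
$$Y_k<B_k:=kZ_{k-1}-u_k-H_k,$$
and $B_k$ is $\mathcal F_{k-1}$-measurable.

Condition on a fixed $U\in\mathcal F_N$, and take $n$ large. Let $\nu$ be the first $i\ge n/2$ with $Y_i<M(i-n)$. Let $j$ be the first acceptance after $\nu$ with $s_j\in\mathcal B$, or $j=\infty$ if there is none. Each acceptance lowers $s$ by one, so $(\nu,j]$ contains at most $m$ acceptances. Consequently
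$$Q:=\sum_{n/2\le i\le\nu}\mathbb P\bigl(Y_i<M(i-n)\bigr)+\sum_{\nu<i\le j}\mathbb P(Y_i<B_i\mid\mathcal F_{i-1})$$
has expectation at most $1+m$. Thus $Q\le R:=2m+2$ with probability at least $1/2$.

Let $\mathcal G$ be the event that (3) and (4) hold for all $k\ge n/2$ and that $G_i<\delta/8$ for some $i$ with $n/(2\Lambda)\le i-n\le n/\Lambda$. Its probability tends to one. On $\mathcal G$, we have $S_i=o(\delta n)$ for $n/2\le i\le2n$, and hence
$$3n/4\le\nu\le n+n/\Lambda,\qquad G_\nu\le2\delta .$$

Suppose that $\mathcal G$ occurs and that $j$ is finite and at most $K$. Since $d_k\le(\kappa+1)\delta$ for $\nu\le k\le j$, (6) gives
$$g_k\le2\delta+(m+1)(\kappa+1)\delta=M-(\kappa+1)\delta .$$
In particular, $Z_k=O(1)$ on this interval, and $B_k=W_{k-1}-u_k+O(1)$ for $\nu<k\le j$.

By (1), (4), and (9), a stretch of $\ell$ rejections raises $W$ by at most $M\ell+O(\sqrt j)$. An acceptance at step $k$ lowers it by at least $u_k-O(1)$. There are at most $m$ stretches, so
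$$W_j\le W_i+M(j-i)-u_j+O(\sqrt j),\qquad\nu\le i<j.\tag{10}$$
We also have $W_\nu\le M(\nu-n)+u_\nu+O(\sqrt j)$. This follows from $W_\nu=Y_\nu+H_\nu$ if candidate $\nu$ is accepted, and from $B_\nu\le Y_\nu$ if it is rejected.

Apply (10) at $\nu$ and at $i-1$, and use the monotonicity of $u$. This gives
$$W_j-M(j-i)-u_j/4\le\begin{cases}M(i-n),&i\le\nu,\\ B_i,&\nu<i<j.\end{cases}$$
For deterministic arguments, define
$$\psi_v(j,w)=\mathbb P(Y_{j-v}<w-Mv-u_j/4),\qquad\Psi(j,w)=\sum_{1\le v\le j/3}\psi_v(j,w).$$
Since $2j/3\ge n/2$, we have proved that
$$\Psi(j,W_j)\le Q.\tag{11}$$

**Part V: Survival of the trapped estimate**

Fix deterministic $j\ge3n/4$ and $w$ with $\Psi(j,w)\le R$. First, $w\le\delta j/2$. Otherwise every $v\le j/(8\Lambda)$ would have
$$\psi_v\ge\mathbb P(Y_{j-v}<\delta j/4)\ge F(\delta/8)/2,$$
and these terms would sum to more than $R$.

For $t\ge1$, let $f_t=\mathbb P(Y_{j+t}<w-2\delta t-3u_j/4)$. If $t\ge j$, then $w-2\delta t\le-\delta(j+t)/2$, so $f_t\le e^{-\delta^2(j+t)/(8\sigma^2)}$. These terms sum to $o(1)$.

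Now let $t<j$ and $1\le v\le t/(\Lambda+1)+\sqrt j$, so that $v\le j/3$. Because gaps are nonnegative, $Y_{j+t}$ stochastically dominates $Y_{j-v}$ plus a sum of $t+v$ new noise terms. By (2),
$$\begin{aligned}f_t&\le\mathbb P\bigl(Y_{j-v}<w-\delta t+\delta v+\sqrt j-3u_j/4\bigr)+e^{-2\delta\sqrt j/\sigma^2}\\&\le\psi_v+e^{-2\delta\sqrt j/\sigma^2}.\end{aligned}$$
The second inequality uses $(\Lambda+1)\delta v\le\delta t+u_j/2-\sqrt j$.

Taking $v=\lceil t/(\Lambda+1)\rceil$ gives $\sum_{t\ge1}f_t\le(\Lambda+1)R+o(1)$. Averaging instead over $v\le\sqrt j$ gives $\sup_tf_t=o(1)$. Both estimates are uniform in $j$ and $w$. By independence,
$$\mathbb P\bigl(Y_{j+t}\ge w-2\delta t-3u_j/4\text{ for all }t\ge1\bigr)\ge\vartheta_0:=e^{-2(\Lambda+1)R-1}.\tag{12}$$

Return to the stopping time $j$. Let $E'$ be the event that $j$ is infinite or exceeds $K$. Let $E''$ be the event that $j$ is finite, $3n/4\le j\le K$, and $\Psi(j,W_j)\le R$. By (11), $\mathbb P(E'\cup E'')\ge1/2-o(1)$. On $\mathcal G\cap E'$, the event in the claim occurs.

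The event $E''$ belongs to $\mathcal F_j$. Given it, the event in (12) with $w=W_j$ has probability at least $\vartheta_0$. On $\mathcal G\cap E''$, we have $G_j=W_j/j+o(\delta)\le\delta$. As long as candidate $j$ is retained and $j+t\le K$, (1), (4), and (9) therefore give
$$B_{j+t}\le W_j-2\delta t-u_{j+t}+O(\sqrt{j+t})\le W_j-2\delta t-3u_j/4 .$$
The event in (12) thus excludes every acceptance in $(j,K]$. The event in the claim has probability at least $\vartheta_0/2-o(1)$, which proves the claim.

**Part VI: Freezing under resonance**

If a frequency is resonant, then $b$ is periodic, has mean zero, and is not identically zero. Let $m$ be a period. Choose a fixed $\delta\in(0,1]$ such that $\mathcal B=\{s:b(s)\le-5\delta\}$ is nonempty.

By (8), condition (9) holds for large $n$ with $K=\infty$ and a fixed $\kappa$. The claim shows that there are finitely many acceptances almost surely.

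It follows that $Z_k\to g_\infty+b(s_\infty)$. Since $\liminf X_k=0$ and all late candidates are rejected, this limit is at most zero. Hence $g_\infty\le\max|b|$, which gives the bound in (ii). Under the additional conditions in (ii), every $G_k$ is positive almost surely, and so is $g_\infty$. ∎

Irrational frequencies close to resonant ones can slow the search. For $\rho>2$, consider the condition
$$q^{\rho-1}\langle q\omega\rangle\to\infty\quad\text{as }q\to\infty\text{ through odd integers}.\tag{$O_\rho$}$$
Define the *odd approximation exponent*
$$\rho(\omega)=\inf\{\rho>2:(O_\rho)\text{ holds}\}\in[2,\infty].$$
It is infinite at resonant frequencies. It equals $2$ at rationals with even reduced denominator and at almost every frequency.

One further assumption is used only for the lower bound in low dimensions.

**A6** *(Regularity).* The $\epsilon_t$ are nondegenerate Gaussian. Near zero, $G_2$ has a density between two positive multiples of $x^{\alpha-1}$.

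***Theorem 2 (Convergence rates):*** Suppose A1–A4 hold, $g_1>0$, and $h(t)=A\cos(2\pi(\omega t+\phi))$ with $A>0$ and $0<\omega\le1/2$.

*(i) Exponent.* Almost surely,
$$\limsup_{k\to\infty}\frac{\log g_k}{\log k}\le-\min\Bigl\{\frac\gamma p,\frac1{\rho(\omega)}\Bigr\}.$$
Equality holds almost surely if $p>2\gamma$. It also holds for $p\le2\gamma$ under A6.

*(ii) Weibull limit.* Let $p>2\gamma$. Then
$$\mathbb P\bigl((ak)^{\gamma/p}g_k>t\bigr)\to e^{-t^{p/\gamma}}\quad\text{for all }t\ge0\tag{13}$$
if and only if $(O_{p/\gamma})$ holds.

*(iii) Typical frequencies.* For almost every $\omega$, and for every rational $\omega$ with even reduced denominator, the following holds for every $A$ and $\phi$. The gap is eventually nonincreasing almost surely, and if $p\le2\gamma$,
$$\limsup_{k\to\infty}\frac{g_k}{\sqrt{\log k/k}}\le2c\sigma\quad\text{a.s.}\tag{14}$$

For $h=0$, (13) and (14) are the gap rates of [2, Thm. 2]. Part (i) moves the critical dimension from $2\gamma$ to $\rho(\omega)\gamma$. For $\alpha>2$, the numbers with $|\omega-r/q|<q^{-\alpha}$ for infinitely many odd $q$ have Hausdorff dimension $2/\alpha$ [17]. The frequencies that destroy the Weibull limit therefore form a set of dimension $2\gamma/p$.

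*Proof.* For resonant $\omega$, Theorem 1 gives $g_k\to g_\infty>0$, which proves (i) and (ii). Assume from now on that $\omega$ is not resonant.

**Part I: Size of the interference**

We show that $(O_\rho)$ implies
$$d_k=o(k^{-1/\rho}).\tag{15}$$
For rational $\omega$ with even denominator, (7) gives $\Delta_k=O(1)$.

For irrational $\omega$, Dirichlet's theorem gives a reduced fraction $r/q$ with $q\le4(k+2)$ and $|\beta|\le1/(4q(k+2))$, where $\beta=\omega-r/q$. Here $q\to\infty$ as $k\to\infty$. The error in (7) is $O(\sqrt k\log k)$, and the main term vanishes for even $q$.

For odd $q$, $(O_\rho)$ gives $q^{-1/2}=o(|\beta|^{1/(2\rho)})$. Bounding the terms with $i\le|\beta|^{-1/2}$ trivially and the rest by the Kusmin–Landau inequality, we get
$$\sum_{i=j+1}^k\mathrm e(\beta T_i)=O\bigl(\min\{k,|\beta|^{-1/2}\}\bigr)=O\bigl(k^{1-1/\rho}|\beta|^{-1/(2\rho)}\bigr).$$
Thus $\Delta_k=o(k^{1-1/\rho})$, which proves (15).

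**Part II: The upper bound and sufficiency for the Weibull limit**

Fix $\rho>\max\{\alpha,\rho(\omega)\}$ and put $x=k^{-1/\rho}\log^2k$. (If $\rho(\omega)=\infty$, the upper bound follows from Theorem 1.) By A4, $kF(x)$ grows at least as a positive power of $k$, and $F(x)/F(3x)$ is bounded below.

Read the candidates backward from step $k$. The Borel–Cantelli lemma shows that, almost surely for all large $k$, some $i\in[k/2,k]$ has $G_i<x$ and is followed in $(i,k]$ by fewer than $\lfloor\log^2k\rfloor$ candidates with gaps below $3x$.

By (6) and (15), $g_i\le x+k^{-1/\rho}$. While the current gap is at most $2x$, only candidates with gaps below $3x$ can be accepted, and each raises the gap by at most $k^{-1/\rho}$. Induction gives $g_k\le2x$. This proves the upper bound in (i).

Let $\underline g_k=\min_{i\le k}G_i\le g_k$. By A4, the points $(ak)^{1/\alpha}G_i$, $i\le k$, converge to a Poisson process with mean $t^\alpha$ on $[0,t]$. Hence $\underline g_k$ satisfies (13), as in [6]. In particular, the limsup in (i) is at least $-1/\alpha$ almost surely.

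Suppose $\alpha>2$ and $(O_\alpha)$ holds, and fix $\eta>0$. With probability at least $1-\eta-o(1)$, the best candidate has index greater than $\eta k$. The difference between the two smallest gaps, multiplied by $k^{1/\alpha}$, converges in distribution to a positive variable. By (15), this difference exceeds $\max_{\eta k\le i\le k}d_i$ with probability tending to one. In that case (6) forces the best candidate to be accepted and retained. Thus $\mathbb P(g_k=\underline g_k)\to1$, and (13) follows.

**Part III: Near resonance**

Suppose $(O_\rho)$ fails for some $\rho>2$. Then $\omega$ is irrational. For some $C_0$, there are infinitely many reduced fractions $r/q$ with odd $q$ and $|\beta|=|\omega-r/q|\le C_0q^{-\rho}$. Along this sequence, put
$$\delta=\frac A{5\sqrt q},\qquad K=\Bigl\lfloor\frac{q^{\rho/2}}{\sqrt{200C_0}}\Bigr\rfloor,\qquad b_q(s)=A\operatorname{Re}\bigl[\Gamma(r/q)\,\mathrm e(\omega s+\phi)\bigr].$$
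For large $q$, (7) applies whenever $k\le K$. Since $T_k\le3k^2$, it gives
$$|\Sigma_s(j,k)-(k-j)b_q(s)|\le100\delta|\beta|k^2(k-j)+O(\sqrt q\log q),\tag{16}$$
where $100|\beta|k^2\le1/2$.

The sequence $b_q$ is a sinusoid of amplitude $5\delta$ and fixed irrational frequency $\omega$. Hence $\mathcal B=\{s:b_q(s)\le-4.5\delta\}$ meets every set of $m$ consecutive integers, for some $m$ depending only on $\omega$. If $n\ge q^{1+\eta}$ with $\eta>0$ fixed, then for large $q$, (9) holds with $\kappa=6$, and $d_k\le6\delta$ for $n/2\le k\le K$.

**Part IV: Lower bounds in high dimensions**

Let $2<\alpha\le\rho$ in Part III. Take $n=\lfloor\zeta q^{\alpha/2}\rfloor$, with $\zeta>0$ small enough that $5n\le K$. Then $nF(t\delta)$ converges to a fixed positive multiple of $t^\alpha$.

Call a gap *low* if it is below $(10m+10)\delta$, and set $I_l=[(10l+\frac12)\delta,(10l+1)\delta)$. Let $v$ be the least member of $\{1,\ldots,m\}$ with $s_n-v\in\mathcal B$. Consider the event that:

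1. Exactly one of $G_1,\ldots,G_n$ is low. Its index exceeds $n/2$, and it lies in $I_m$.
2. Exactly $v$ gaps with indices in $(n,2n]$ are low. In order of arrival, they lie in $I_{v-1},\ldots,I_0$.
3. No gap with index in $(2n,4n]$ is low, and some gap with index in $(4n,5n]$ is below $\delta/4$.

These events are persistent by Poisson convergence, because $v$ is $\mathcal F_n$-measurable and takes finitely many values. Intersect them with the event that (3) holds for all $k\ge n/4$.

By (6), each low candidate in items 1 and 2 is accepted. From the first of these acceptances through step $4n$, no other candidate is accepted. Thus $g_{4n}\in[\delta/2,\delta)$, $J_{4n}\le2n$, and $s_{4n}\in\mathcal B$. While this estimate is retained and $4n\le k<K$,
$$Z_k\le\delta-4\delta(k-2n)/k+o(\delta)\le-\delta+o(\delta),\qquad X_{k+1}\ge-o(\delta).$$
It is therefore retained through step $K$, and
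$$g_K=g_{5n}\ge\delta/2,\qquad\underline g_{5n}<\delta/4.\tag{17}$$

Since $\delta$ has order $K^{-1/\rho}$, persistence shows that the limsup in (i) is at least $-1/\rho$. When $\rho(\omega)>\alpha$, let $\rho\uparrow\rho(\omega)$. Together with Part II, this proves equality for $\alpha>2$.

If $(O_\alpha)$ fails, take $\rho=\alpha$. By (17) and $g_k\ge\underline g_k$,
$$\liminf\bigl[\mathbb P(g_{5n}>\delta/3)-\mathbb P(\underline g_{5n}>\delta/3)\bigr]>0.$$
The quantity $(5an)^{1/\alpha}\delta/3$ has a positive finite limit, and $\underline g_k$ satisfies (13). Hence $g_k$ does not satisfy (13). This completes (ii).

**Part V: Lower bounds in low dimensions**

Assume $\alpha\le2$ and A6. Let $V_n$ be determined by the measured values through step $n$, with $|V_n|$ bounded by a deterministic sequence tending to zero. We first show that, for every $\eta>0$,
$$\mathbb P\bigl(|g_n-V_n|\le n^{-1/2-\eta}\bigr)\to0.\tag{18}$$

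Realize the noise in the $l$th measurement at candidate $j$ as $\epsilon_{j,l}\sim N(0,\sigma_0^2)$. Condition on all values $G_j+\epsilon_{j,l}$ with $j,l\le n$. They determine $J_n$ and $V_n$. If $\bar x_j$ is their mean in row $j\ge2$, the conditional law of $G_j$ is proportional to
$$\exp\bigl(-n(x-\bar x_j)^2/(2\sigma_0^2)\bigr)\,dF(x).$$
With probability tending to one, $|G_j-\bar x_j|\le w:=3\sigma_0\sqrt{\log n/n}$ for all $j\le n$. The case $J_n=1$ does not contribute to (18) for large $n$, because $g_1>0$. It therefore suffices to bound the conditional mass of
$$I=\{x\ge0:|x-V_n|\le n^{-1/2-\eta},\ |x-\bar x_{J_n}|\le w\}.$$

If $I$ is nonempty, let $I'$ be the interval with the same left endpoint and length $(n\log n)^{-1/2}$. The exponential factor varies by a bounded ratio on $I'$. Also, $\int_x^{x+\ell}t^{\alpha-1}dt$ is comparable to $\ell(x+\ell)^{\alpha-1}$. By A6, the conditional mass of $I$ is thus $O\bigl((|I|/|I'|)^{\min\{\alpha,1\}}\bigr)=o(1)$. This proves (18).

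With $V_n=0$, (18) shows that the limsup in (i) is at least $-1/2$. This settles the case $\rho(\omega)=2$.

Otherwise, take $2<\rho<\rho(\omega)$ and use Part III. For $0\le l\le m+2$, set
$$\eta_l=3^l\eta,\qquad n_l=\lceil q^{1+\eta_l}\rceil,\qquad z_l=q^{-1/2-\eta_l},\qquad K'=\lfloor q^{\rho/2-\eta_{m+2}}\rfloor .$$
Choose $\eta$ so small that $n_{m+2}\le K'$ for large $q$. The trapping claim applies with $n=n_0$, since $n_0F(\delta/8)\to\infty$. On its persistent events, at least one of the intervals $(n_l,n_{l+1}]$, $1\le l\le m+1$, contains no acceptance.

With probability tending to one, (3) holds for all $k\ge n_0$, and the following hold for every $1\le l\le m+1$:

- By (18), $g_{n_l}\ge z_l$ and $|g_{n_l}+b_q(s_{n_l})|\ge z_l$.
- Some candidate in $(n_{l+1}/2,n_{l+1}]$ has gap below $z_l/2$, since $n_{l+1}z_l^\alpha\ge q^{\eta_l}$.

Fix an $l$ whose interval contains no acceptance. While $\hat\theta_{n_l}$ is retained and $n_{l+1}/3\le k\le K'$, (5) and (16) give
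$$\begin{aligned}Z_k&=g_{n_l}+b_q(s_{n_l})+O\Bigl(\frac{\delta n_l}{n_{l+1}}+\delta q^{-2\eta_{m+2}}+\frac{\log q}{\sqrt{n_{l+1}}}\Bigr)\\&=g_{n_l}+b_q(s_{n_l})+o(z_l).\end{aligned}$$
If $g_{n_l}+b_q(s_{n_l})\ge z_l$, the candidate with gap below $z_l/2$ would be accepted, a contradiction. So this quantity is at most $-z_l$. Since $X_{k+1}\ge-o(z_l)$, the estimate is retained through step $K'$.

Hence $g_{K'}\ge z_{m+1}$ infinitely often almost surely. Letting $\eta\downarrow0$ and then $\rho\uparrow\rho(\omega)$ completes (i).

**Part VI: Typical frequencies**

We use the following bound [13, Thm. 6], which also follows from [14, Thm. 8]. If $\gcd(r,q)=1$ and $|x-r/q|\le q^{-2}$, then uniformly in $y$,
$$\sum_{i=1}^N\mathrm e(xi^2+yi)=O(N/\sqrt q+\sqrt q).$$
Let $q\le k<q'$ be consecutive continued-fraction denominators of $\omega/2$. Applying the bound with each of them gives
$$\Delta_k=O\bigl(\min\{k/\sqrt q,\sqrt{q'}\}\bigr)=O\bigl(\sqrt k\,(q'/q)^{1/4}\bigr).$$
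For almost every $\omega$, the Borel–Cantelli lemma gives $q'\le q(\log q)^{3/2}$ eventually. Thus $\Delta_k/k=o(\tau_k)$. The same holds for rational $\omega$ with even denominator.

Let $D_k=(X_{k+1}-G_{k+1})-(Z_k-g_k)$, and fix $c'\in(2\sqrt2,c)$. As in [1], take a union bound over the $k$ possible values of $J_k$. The i.i.d. part of $D_k$ exceeds $(c'/c)\tau_k$ in absolute value with probability at most $2k(k+1)^{-c'^2/4}$, which is summable. The interference part is $o(\tau_k)$. Therefore
$$|D_k|\le\tau_k\quad\text{for all large }k,\quad\text{a.s.}\tag{19}$$
Every late acceptance then lowers the true loss. The proof of [2, Thm. 2] derives (13) for $p>2\gamma$ and (14) for $p\le2\gamma$ using the measurement errors only through (19). This proves (iii). ∎

Taking the additional measurements in consecutive runs removes the resonances. The **batched algorithm** changes only the rejection rule:

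- *If rejected at step $k$:* take no additional measurement unless $k$ is a perfect square. If it is, measure $\hat\theta_k$ consecutively until its average contains $k$ measurements.

This rule uses at most one additional measurement per rejection in total. It needs no information about $h$.

***Theorem 3 (Batched measurements):*** Suppose A1–A3 hold and $h$ is any sequence with bounded partial sums. Then the batched algorithm satisfies the conclusions of Theorem 1(i), and its gap is eventually nonincreasing almost surely. If also A4 holds and $g_1>0$, it satisfies (13) for $p>2\gamma$ and (14) for $p\le2\gamma$.

*Proof.* After step $k$, the current average contains
$$\max\{J_k,\lfloor\sqrt k\rfloor^2\}\ge k-2\sqrt k$$
measurements, taken in at most $1+\sqrt k$ consecutive runs. Each run contributes $O(1)$ to the sum of the interference. The interference part of $D_k$ is therefore $O(k^{-1/2})=o(\tau_k)$.

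For each fixed value of $J_k$, the corresponding i.i.d. part is sub-Gaussian with variance proxy $(2+o(1))\sigma^2/k$. The union bound above becomes $2k(k+1)^{-(1-o(1))c'^2/4}$, which is still summable. Hence (19) holds.

Eventual monotonicity follows, as does $g_{k+1}\le G_{k+1}+2\tau_k$ for large $k$. Since $\liminf G_k=0$, we get $g_k\to0$, and A1 gives $\hat\theta_k\to\theta^*$. Also, $X_k-G_k\to0$ and $D_k\to0$ imply $Z_k\to0$. The rates follow from (19) as before. ∎

## IV. Photovoltaic Example

We apply the theorems to the model of [2]. The statements below are analytical consequences, not simulation results.

*Model and objective.* Let $\Theta$ be the unit ball and let $\|\theta^*\|=1/2$. The loss is
$$L(\theta)=\min\{\|\theta-\theta^*\|^2,\ \tfrac14+\|\theta+\theta^*\|^2\}.$$

*Measurements and sampling.* Candidates are uniform on $\Theta$, the noise is $N(0,0.1^2)$, $c=3$, and $\hat\theta_1=-\theta^*$. Measurements are taken at 1 kHz and contain a sinusoidal ripple of amplitude $A>0$.

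*Assumption checks.* A1 holds because $L(\theta)\ge\min\{\|\theta-\theta^*\|^2,1/4\}$. For $x<1/4$, we have $F(x)=x^{p/2}$. Hence A3, A4, and A6 hold with $a=1$ and $\gamma=2$. Theorem 2 gives, in every dimension and at every frequency,
$$\limsup_{k\to\infty}\frac{\log g_k}{\log k}=-\min\Bigl\{\frac2p,\frac1{\rho(\omega)}\Bigr\}\quad\text{a.s.}$$

*Three frequencies.*

- A 100 Hz ripple has $\omega=1/10$. The rates of [2] are unchanged, whatever the amplitude.
- A 120 Hz ripple has $\omega=3/25$. The search almost surely stops moving, with a final gap in $(0,A/5]$.
- The irrational frequency $\omega=\sum_{l\ge1}3^{-4^l}$ has truncations with odd denominators $q$ and errors at most $2q^{-4}$, so $\rho(\omega)\ge4$. The search converges. For $p=6$, however, the Weibull limit at scale $k^{-1/3}$ fails, and $g_k>k^{-1/4-\eta}$ infinitely often almost surely for every $\eta>0$.

The batched algorithm has the rates of [2] in all three cases.

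## V. Conclusions

The running average in blind random search samples the measurement errors along triangular numbers. Under sinusoidal interference, convergence therefore fails exactly at rational frequencies with odd denominator. Approximation by those frequencies determines the convergence exponent and the validity of the Weibull limit. Deferring the additional measurements to square-numbered steps removes these effects without changing the threshold.

Two questions remain open: how far A6 can be weakened in the low-dimensional lower bound, and how the exact exponent depends on several frequencies that are near resonance at the same time.
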